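# Linear Convergence of the Alternating Direction Method Under Pair-Wise Constraints with Random Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the direct $m$-block alternating direction method (ADM) under pair-wise constraints whose coefficients are random, with densities at most $\phi$. The objective is any separable closed convex function and is not perturbed, and the zero pattern of the constraints is kept. Let $N$ count the variables and constraints, and let $R$ bound the data, the penalty and its inverse, the starting point and a KKT point. Suppose that the right-hand side has size at least $1/R$, and that the KKT coordinates of size at least $1/R$ include a connected dominating set in the graph of random coefficients. We prove that, outside an event of probability $\delta$, ADM then reaches accuracy $\varepsilon$ in $\mathrm{poly}(N,R,\phi,1/\delta)\log(2/\varepsilon)$ iterations. No polyhedrality, strong convexity or strict complementarity is assumed. For the underdetermined $\ell_1$-analysis model with an invertible transform, an independent random sensing matrix and data exceeding the noise radius, we obtain such a bound with no assumption on the solution.

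**Keywords** Alternating direction method · Pair-wise constraints · Linear convergence · Smoothed analysis · $\ell_1$-Analysis problem

**Mathematics Subject Classification** 90C25 · 65K05 · 47H05 · 68W40

## 1 Introduction

The alternating direction method (ADM) is a standard solver for the model

$$\min\ F(x)=\sum_{i=1}^m F_i(x_i)\quad\text{s.t.}\quad Ax=\sum_{i=1}^m A_ix_i=b, \tag{1.1}$$

where the $F_i$ are proper closed convex functions. Each iteration minimizes the augmented Lagrangian

$$L_\rho(x,\lambda)=F(x)+\langle\lambda,Ax-b\rangle+\frac\rho2\|Ax-b\|^2 \tag{1.2}$$

over $x_1,\dots,x_m$ in turn and then updates $\lambda$.

Convergence for $m=2$ is classical [6], while the method can diverge for $m=3$ [7]. Yang, Li, Xie and Yang [19] obtained convergence for every $m$ when each constraint involves only two blocks; see also [17] for consensus constraints. They gave no rate. In their experiments with noisy data the method slowed down near the optimum, and they left this difficulty open. We ask how slow the last phase can be when the constraint matrix is random, as it is in their compressed sensing experiment.

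Linear rates are known under additional assumptions. These include strong convexity and smoothness [8], an error bound [12, 13], and, for conic programs, strict complementarity with a growth condition [9]. Regularity is known to be generic in several settings [2, 10, 15], but these results do not bound the rate.

Polynomial bounds for random matrices, in the spirit of smoothed analysis [16], have been proved for other first-order methods. Anagnostides and Sandholm [3] treat matrix games with Gaussian noise in every payoff. Xiong [18] treats linear programs with an i.i.d. matrix and a planted solution. Both arguments depend on the optimal basis of a polyhedral problem.

In this paper, we prove a polynomial bound for arbitrary convex objectives, using randomness in the constraint matrix alone. The randomness may be confined to a sparse set of coefficients, so the pair-wise structure survives. Its distribution only needs bounded densities, as in the model of [5]. We assume that a bounded KKT point exists and that certain of its coordinates, and the right-hand side, are bounded away from zero. An example shows that some condition of this kind is necessary. Our exponents are much larger than those of [18], and we have not optimized them.

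The proof starts from the following observation. When one coefficient of $A$ varies, the ratio of the corresponding variable and multiplier moves monotonically, as long as its denominator keeps its sign. When two coefficients vary, the two ratios form a planar map of the type $P_*$ known from complementarity theory [14]. We control these maps by an area estimate based on Minty's parametrization, whose use for monotone maps is developed in [1]. The planar estimates together yield an error bound in all dimensions.

Section 2 states the error bound and the convergence theorem. Section 3 applies the method to regularized recovery and conic programs. The proofs are collected in the Appendix.

## 2 Alternating Direction Method and Its Linear Convergence Under Pair-Wise Constraints

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The letter $C$ denotes absolute constants. Throughout, $R\ge2$, $\phi\ge1$ and $0<\delta<1$ are fixed numbers.

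Let $A\in\mathbb R^{p\times n}$ and $m\ge2$. The constraints are *pair-wise* if for each row $r$ there are two blocks $i(r)<j(r)$ outside which the row vanishes. Put $w=(x,\lambda)\in\mathbb R^N$ with $N=n+p$. The KKT points of (1.1) are the zeros of the maximal monotone operator

$$T_A(x,\lambda)=\big(\partial F(x)+A^T\lambda,\ b-Ax\big). \tag{2.1}$$

A random vector is *$\phi$-smooth* if, for $k=1,2$, any $k$ of its coordinates have joint density at most $\phi^k$ conditionally on the others. Independent coordinates with densities at most $\phi$ have this property. So does any Gaussian vector with covariance at least $\sigma^2I$, with $\phi=\max\{1,1/\sigma\}$.

A *connected dominating set* of a graph is a set of vertices that induces a connected subgraph and contains a neighbor of every other vertex.

### 2.2 An Error Bound for Random Coefficients

For a pair $e=(i,j)$ of distinct indices, define the skew-symmetric matrix $S_e$ by

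$$w^TS_ew'=[w,w']_e:=w_iw'_j-w_jw'_i .$$

The entry $a_{rj}$ of $A$ enters (2.1) as the term $a_{rj}S_{(j,n+r)}w$. We therefore consider

$$T_\omega=T+\sum_{e\in\mathcal E}\omega_eS_e, \tag{2.2}$$

where $T$ is a fixed maximal monotone operator on $\mathbb R^N$ and $\mathcal E$ is a set of $M\ge1$ pairs.

**Theorem 2.1** *Let $\omega$ be $\phi$-smooth. With probability at least $1-\delta$, the following implication holds. Suppose that $\|\omega\|_\infty\le R$, that $w^*$ is a zero of $T_\omega$ with $\|w^*\|_\infty\le R$, and that*

$$\|w-w^*\|_\infty\le R\Big(\max_{e\in\mathcal E}|[w^*,w]_e|+\|v\|_\infty\Big) \tag{2.3}$$

*whenever $v\in T_\omega(w)$ and $\|w-w^*\|_\infty\le1/R$. Then, for all $w$ and all $v\in T_\omega(w)$,*

$$\min\{\|w-w^*\|,1\}\le\kappa\|v\|,\qquad \kappa=\frac{CNM^2\phi^2R^{14}}{\delta}. \tag{2.4}$$

Thus randomness removes the terms $[w^*,w]_e$ from (2.3) at polynomial cost. These terms are linear in $w$, and in our applications (2.3) follows from elementary algebra. The proof is given in Sect. 4.2.

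### 2.3 General $m$-Variable Case

We analyze the unmodified method.

**Algorithm 1** (ADM for $m$ variables). Choose $w^0=(x^0,\lambda^0)$ and $\rho>0$. For $k=0,1,\dots$, compute

$$
\begin{aligned}
x_i^{k+1}&\in\arg\min_{x_i}L_\rho(x_1^{k+1},\dots,x_{i-1}^{k+1},x_i,x_{i+1}^k,\dots,x_m^k,\lambda^k),\quad i=1,\dots,m,\\
\lambda^{k+1}&=\lambda^k+\rho(Ax^{k+1}-b).
\end{aligned}
$$

A *run* is any infinite sequence generated in this way. Runs exist from every starting point if, for example, each $A_i$ has full column rank.

Let some entries of $A$ inside a pair-wise pattern be random, and let the others be fixed. Let $\mathcal G$ be the bipartite graph on the $N$ coordinates of $w$ that joins $j$ to $n+r$ when $a_{rj}$ is random. We consider two cases.

**(a)** The vector $b$ is fixed, $\|b\|_\infty\ge1/R$, and the random entries of $A$ are $\phi$-smooth. A KKT point is called *regular* if its coordinates of modulus at least $1/R$ include a connected dominating set of $\mathcal G$.

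**(b)** The random entries of $A$ and all entries of $b$ are jointly $\phi$-smooth. A KKT point is called *regular* if every scalar variable has a random coefficient in some row $r$ with $|\lambda_r^*|\ge1/R$.

**Theorem 2.2** *Fix proper closed convex functions $F_1,\dots,F_m$ and $\rho\in[1/R,R]$, and let the constraints be pair-wise. In either case (a) or (b), the following implication holds with probability at least $1-\delta$. Suppose that there is a regular KKT point $w^*$, and that all entries of $A$, $b$ and $w^*$ have modulus at most $R$. Then $w^*$ is the only KKT point, and every run with $\|w^0\|_\infty\le R$ satisfies*

$$\|w^k-w^*\|\le\varepsilon\quad\text{for all }0<\varepsilon<1\text{ and all }k\ge\Big(\frac{NR\phi}{\delta}\Big)^C\log\frac2\varepsilon . \tag{2.5}$$

The proof is given in Sect. 4.4.

Regularity is easy to read when every row $r$ is random on the whole of blocks $i(r)$ and $j(r)$. Call a row active if $|\lambda_r^*|\ge1/R$. In case (b), each block must occur in an active row. In case (a), it suffices that the active rows link all blocks and that $\|x_i^*\|_\infty\ge1/R$ for all $i$.

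There is also a qualitative consequence. Fix $F$, $\rho$ and $b\ne0$, take Gaussian entries, and let $\delta\to0$ for each integer $R$. It follows that, for almost every choice of these entries, every run converges linearly whenever some KKT point has a support containing a connected dominating set.

The following examples show the role of the hypotheses.

*Randomness in $b$ alone is not enough.* Take $F_1(x_1)=(x_1-1)^4+x_1$, $F_2(x_2)=x_2$ and the constraint $x_1+x_2=b$. Then $\lambda^k=-1$ for $k\ge1$, so the constraint holds exactly for $k\ge2$. From then on $s_k=x_1^k-1$ satisfies $s_{k+1}+4s_{k+1}^3/\rho=s_k$. Unless $s_2=0$, the error has order $k^{-1/2}$ for every $b$.

*Regularity cannot be omitted.* Delete the linear terms from this objective and use $a_1x_1+a_2x_2=b$. Now $\lambda^*=0$. For all nonzero $a_1,a_2$ the same recursion holds with $\rho a_1^2$ in place of $\rho$.

*The pair-wise assumption cannot be omitted.* The example in [7] has a nonsingular $3\times3$ matrix $A$ and an iteration matrix of spectral radius greater than one. Both properties persist under small perturbations. A linear objective and a suitable $b$ make all KKT coordinates nonzero without changing the error recursion.

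## 3 Application in Different Problems

### 3.1 Models with a Homogeneous Regularizer

Consider $\min_x f(Wx)+h(Ax-b)$ in the pair-wise form

$$\min\ f(y)+h(z)\quad\text{s.t.}\quad Wx-y=0,\quad Ax-z=b. \tag{3.1}$$

In this section $A\in\mathbb R^{p\times n}$ is the sensing matrix, $w=(x,y,z,\lambda_1,\lambda_2)$, and $N$ is the dimension of $w$. Only $A$ is random. The three subproblems always have minimizers, and they may be taken in any fixed order.

**Theorem 3.1** *Fix proper closed convex functions $f$ and $h$, with $f$ positively homogeneous. Fix $b$ with $\|b\|_\infty\le R$, a penalty $\rho\in[1/R,R]$, and a matrix $W$ of full row rank with singular values in $[1/R,R]$. Let the entries of $A$ be $\phi$-smooth. With probability at least $1-\delta$, the following implication holds. Suppose that (3.1) has a KKT point $w^*$ with $|f(y^*)|\ge1/R$, and that all entries of $A$ and $w^*$ have modulus at most $R$. Then $w^*$ is unique, and every run with $\|w^0\|_\infty\le R$ satisfies (2.5).*

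The proof is given in Sect. 4.5. The theorem allows $\ell_1$, group and nuclear norms, with any convex loss.

It also covers conic programs. Take $W=I$, let $h$ be the indicator of $\{0\}$, and let $f$ be a linear cost plus the indicator of a closed convex cone. The condition on $f(y^*)$ then says that the optimal value has modulus at least $1/R$. In particular, the theorem applies to semidefinite programs in which only the constraint matrix is perturbed.

The earthquake model in [19] uses one complex matrix for several snapshots. One random number then occupies several entries of the real constraint matrix, and our theorems do not cover that case.

### 3.2 $\ell_1$-Analysis Model

For the model

$$\min\ f(Wx)\quad\text{s.t.}\quad\|Ax-b\|\le\nu, \tag{3.2}$$

the assumptions on the solution can be removed. Here $h$ is the indicator of the ball of radius $\nu\ge0$.

**Corollary 3.2** *Let $f$ be a norm with $\|y\|/R\le f(y)\le R\|y\|$. Let $W$ be square with singular values in $[1/R,R]$, and let $\rho\in[1/R,R]$. Fix $b$ with $\nu+1/R\le\|b\|\le R$. Suppose that $p\le n$ and that the entries of $A$ are independent, with densities at most $\phi$ and second moments at most $R^2$.*

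*With probability at least $1-\delta$, the form (3.1) of problem (3.2) has a unique KKT point. On the same event, every run started at zero is within $\varepsilon$ of it for all $0<\varepsilon<1$ and $k\ge(nR\phi/\delta)^C\log(2/\varepsilon)$.*

In recovery experiments $b$ depends on $A$. Suppose that $A$ is standard Gaussian and $b=Ax_0+\sigma g$, where $g$ is an independent standard Gaussian vector and $\sigma>0$. Given $b$, the rows of $A$ are independent Gaussians with inverse covariance $I+x_0x_0^T/\sigma^2$. For a fixed radius $\nu$, Theorem 3.1 therefore applies conditionally on $b$, with $\phi=(1+\|x_0\|^2/\sigma^2)^{1/2}$.

## 4 Appendix

We use the following standard facts about maximal monotone operators on $\mathbb R^N$ [4].

- Their graphs are closed and their zero sets are convex.
- They are surjective if their domain is bounded.
- The sum of two is maximal monotone if one domain meets the interior of the other.
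- Each resolvent is defined everywhere, and both it and the identity minus it are nonexpansive.

We also use Kakutani's fixed point theorem, Rademacher's theorem, the area formula and Vitali's covering lemma; see [11] for the last three.

If $v\in T_\omega(w)$ and $v'\in T_{\omega'}(w')$, monotonicity of $T$ and skew-symmetry of the $S_e$ give

$$\langle w-w',v-v'\rangle+\sum_e(\omega'_e-\omega_e)[w,w']_e\ge0. \tag{4.1}$$

### 4.1 Lemmas 1 and 2

Let $K$ be a compact convex set whose interior meets $\operatorname{dom}T$, and let $N_K$ be its normal cone operator. Write $Z_K(\omega)$ for the zero set of $T_\omega+N_K$. In the interior of $K$, this operator has the same zeros as $T_\omega$.

**Lemma 1** *The map $Z_K$ has a closed graph and nonempty convex values. Its graph over any segment is connected.*

*Proof* The operator $T_\omega+N_K$ is maximal monotone with bounded domain, so its zero set is nonempty and convex. The graph of $Z_K$ is closed because that of $T+N_K$ is closed.

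The graph over a segment is therefore compact. If it split into two disjoint nonempty compact parts, each convex fiber would lie in one part. The projections of the parts would then disconnect the segment. □

Put

$$\eta=\frac1{8R},\qquad L=\frac{2R}\eta=16R^2.$$

An *anchor* of $e=(i,j)$ is an endpoint $a\in\{i,j\}$ together with a sign $s$. Define $\theta_e(w)=w_j/w_i$ if $a=i$, and $\theta_e(w)=-w_i/w_j$ if $a=j$. In both cases

$$[w,w']_e=w_aw'_a\big(\theta_e(w')-\theta_e(w)\big). \tag{4.2}$$

A *chart* is a set $I\subset\mathcal E$ of one or two pairs, each with an anchor. There are at most $8M^2$ charts. To a chart we associate the set

$$K=\{w:\ \|w\|_\infty\le2R,\ sw_a\ge\eta\text{ for each of its anchors}\}$$

and the map $\theta=(\theta_e)_{e\in I}$. On $K$, this map is continuous and $\|\theta\|_\infty\le L$.

Call $\omega$ *$t$-bad* for the chart if there are $\omega'$, equal to $\omega$ outside $I$, and $w,w'\in\operatorname{int}K$ such that

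$$0\in T_\omega(w),\qquad 0\in T_{\omega'}(w'),\qquad\|\theta(w)-\theta(w')\|>t\|\omega-\omega'\|. \tag{4.3}$$

The set of bad points is a projection of a $\sigma$-compact set, and hence is Borel.

**Lemma 2** *Fix a chart and the coordinates of $\omega$ outside $I$. The $t$-bad points in $[-R,R]^I$ have Lebesgue measure at most $5600L^2R/t$.*

*Proof* We may assume that $\operatorname{int}K$ meets $\operatorname{dom}T$, since otherwise no point is bad. If $I$ has one element, add a dummy coordinate whose matrix $S_e$ and function $\theta_e$ are zero. The argument below applies unchanged, and the planar bad set contains the product of the original one with $[-R,R]$. Thus we regard $\omega$ and $\theta$ as vectors in $\mathbb R^2$, and write $|X|$ for area.

Let $\mu=14L/t$. The claimed bound is $400\mu LR$. It exceeds the area of the square if $\mu L>R$, so assume $\mu L\le R$.

*Step 1: a Lipschitz parametrization.* Let

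$$\Gamma=\{(\omega,\mu\theta(w)):\omega\in\mathbb R^2,\ w\in Z_K(\omega)\}.$$

Apply (4.1) to $T+N_K$ and use (4.2). The difference $(a,c)$ of any two points of $\Gamma$ satisfies

$$\alpha_1a_1c_1+\alpha_2a_2c_2\ge0\quad\text{for some }\alpha_1,\alpha_2\in[\eta^2,4R^2]. \tag{4.4}$$

If both products $a_ic_i$ are nonnegative, then $\|a\|\le\|a+c\|$. If, say, $a_1c_1<0$, then

$$0<-a_1c_1\le L^2a_2c_2\le\tfrac14L^2(a_2+c_2)^2 .$$

In either case

$$\|a\|^2\le\|a+c\|^2-2\langle a,c\rangle\le(1+\tfrac12L^2)\|a+c\|^2\le L^2\|a+c\|^2. \tag{4.5}$$

For each $y\in\mathbb R^2$, the map $w\mapsto Z_K(y-\mu\theta(w))$ has a fixed point in $K$, by Lemma 1 and Kakutani's theorem. Hence $y=\omega+\mu\theta(w)$ for some $\omega$ and some $w\in Z_K(\omega)$. By (4.5), the formula $J(y)=\omega$ defines an $L$-Lipschitz map on $\mathbb R^2$. It is onto because $Z_K$ has nonempty values, and $\|J(y)-y\|_\infty\le\mu L$.

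*Step 2: $J$ does not increase area.* Suppose that $DJ(y)$ exists and is invertible, and put $G=DJ(y)^{-1}-\mathrm{Id}$. Taking limits of difference quotients shows that (4.4) holds with $c=Ga$ for every $a\in\mathbb R^2$. Here we use that the weights lie in a compact interval.

The coordinate vectors give $G_{11},G_{22}\ge0$. Also $\det G\ge0$, since otherwise $G$ has a negative eigenvalue, whose eigenvector violates (4.4). Thus

$$\det(\mathrm{Id}+G)=1+\operatorname{tr}G+\det G\ge1.$$

It follows that $|\det DJ|\le1$ almost everywhere. Since $J$ is onto, the area formula gives

$$|J^{-1}(X)|\ge|X|\quad\text{for every Borel set }X. \tag{4.6}$$

*Step 3: a bad point forces a loss of area.* Let $\omega$ be bad, with witnesses as in (4.3). Put

$$d=\mu\|\theta(w)-\theta(w')\|,\qquad r=\frac d{7L}.$$

Then $0<r<\mu$ and $\|\omega-\omega'\|<r/2$. By Lemma 1, the set

$$Y=\{\omega''+\mu\theta(w''):\ \omega''\in[\omega,\omega'],\ w''\in Z_K(\omega'')\}$$

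is connected. It contains two points at distance at least $d-r/2$.

Every line that crosses the segment between these two points at a right angle meets $Y$. By Fubini's theorem, the open $r/(2L)$-neighborhood of $Y$ therefore has area at least $(r/L)(d-r/2)\ge2\pi r^2$. Since $J(Y)\subset[\omega,\omega']$, the map $J$ sends this neighborhood into the open disc $B$ with center $\omega$ and radius $r$. Hence

$$|J^{-1}(B)|\ge2|B|. \tag{4.7}$$

*Step 4: covering.* Vitali's lemma gives disjoint discs $B_k$ satisfying (4.7) whose fivefold enlargements cover the bad points of $[-R,R]^2$. They lie in $X=[-R-\mu,R+\mu]^2$. Apply (4.7) to the discs and (4.6) to the rest of $X$. This gives

$$|X|+\sum_k|B_k|\le|J^{-1}(X)|\le4(R+\mu+\mu L)^2 .$$

Therefore $\sum_k|B_k|\le4\mu L(2R+2\mu+\mu L)\le16\mu LR$. Multiplying by 25 proves the lemma. □

### 4.2 Proof of Theorem 2.1

Set $t=44800M^2\phi^2L^2R/\delta$. For each chart, condition on the coordinates outside $I$ and apply Lemma 2. By a union bound, the probability that $\|\omega\|_\infty\le R$ and $\omega$ is $t$-bad for some chart is at most $\delta$.

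The rest of the proof is deterministic. Assume that $\omega$ is bad for no chart and that the hypotheses of the implication hold.

*Step 1: ratios control the distance.* Write $\Delta(w)=\|w-w^*\|_\infty$ and $U=\{w:\Delta(w)<\eta\}$. Call $e$ *anchored* if one of its endpoints $a$ satisfies $|w_a^*|\ge2\eta$. Choose such an endpoint, with the sign of $w_a^*$, as its anchor. Then $U\subset\operatorname{int}K$ for every chart made from these anchors.

For $w\in U$, put

$$\Theta(w)=\max_{e\text{ anchored}}|\theta_e(w)-\theta_e(w^*)|,$$

where an empty maximum is zero. If $e$ is anchored, (4.2) gives $|[w^*,w]_e|\le2R^2\Theta(w)$. Otherwise,

$$|[w^*,w]_e|=|[w^*,w-w^*]_e|\le4\eta\Delta(w)=\frac{\Delta(w)}{2R}.$$

Substituting in (2.3), we obtain

$$\Delta(w)\le4R^3\Theta(w)+2R\|v\|_\infty\qquad(w\in U,\ v\in T_\omega(w)). \tag{4.8}$$

*Step 2: changing one coefficient.* Let $H=8R^3t$, and let $\mathbf 1_e$ be the coordinate vector of an anchored pair $e$. We claim that, whenever $H|\tau|<\eta$, the operator $T_{\omega+\tau\mathbf 1_e}$ has a zero $w'\in U$ with

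$$\Theta(w')\le t|\tau|,\qquad\Delta(w')\le H|\tau|. \tag{4.9}$$

First, for any $\tau$, every zero $w'\in U$ satisfies (4.9). The first inequality holds because $\omega$ is not bad for the charts $\{e\}$ and $\{e,e'\}$, where $e'$ ranges over the other anchored pairs. The second follows from (4.8), since $-\tau S_ew'\in T_\omega(w')$ and $\|\tau S_ew'\|_\infty\le2R|\tau|$.

For existence, consider the graph of $Z_{\overline U}$ over the segment from $\omega$ to $\omega+\tau\mathbf 1_e$. It is connected and contains $(\omega,w^*)$. By the preceding paragraph, $\Delta$ takes values only in $[0,H|\tau|]\cup\{\eta\}$ on this graph. Connectedness excludes the value $\eta$. The nonempty fiber over $\omega+\tau\mathbf 1_e$ thus lies in $U$, which proves the claim.

*Step 3: the local error bound.* Let $w\in U$, $v\in T_\omega(w)$ and $\Delta=\Delta(w)>0$. By (4.8), either $\Delta\le4R\|v\|_\infty$ or $\Theta(w)\ge\Delta/(8R^3)$.

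In the second case, let $e$ attain $\Theta(w)$ and let $a$ be its anchor. Choose $\tau$ with the sign of $\theta_e(w)-\theta_e(w^*)$ and with $|\tau|=\Delta/(2H)$. Take $w'$ from Step 2. Since $t|\tau|=\Delta/(16R^3)$, relations (4.1), (4.2) and (4.9) give

$$\frac32\Delta\|v\|_1\ge\langle w-w',v\rangle\ge\tau w_aw'_a\big(\theta_e(w)-\theta_e(w')\big)\ge|\tau|\eta^2\frac\Delta{16R^3}.$$

Hence $\Delta\le CR^8t\|v\|_1$. In both cases,

$$\|w-w^*\|\le\kappa_0\|v\|\quad(w\in U,\ v\in T_\omega(w)),\qquad\kappa_0=CNR^8t. \tag{4.10}$$

*Step 4: the global bound.* Let $v\in T_\omega(w)$ with $\|w-w^*\|>\eta/2$. For $\gamma>0$ and $0\le s\le1$, put

$$q=w-w^*+\gamma v,\qquad w(s)=(\mathrm{Id}+\gamma T_\omega)^{-1}(w^*+sq),\qquad v(s)=\frac{w^*+sq-w(s)}\gamma .$$

Then $v(s)\in T_\omega(w(s))$ and $\|v(s)\|\le\|q\|/\gamma$. The continuous path $w(s)$ joins $w^*$ to $w$, so it has a point at distance $\eta/2$ from $w^*$. At that point (4.10) gives $\eta/2\le\kappa_0\|q\|/\gamma$. Letting $\gamma\to\infty$ yields $\eta/2\le\kappa_0\|v\|$.

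Together with (4.10), this proves (2.4) with $\kappa=16R\kappa_0=CNM^2\phi^2R^{14}/\delta$. □

### 4.3 Lemmas 3 and 4

For pair-wise constraints, write $A=P+Q$. Row $r$ of $P$ keeps the coefficients of block $i(r)$, and row $r$ of $Q$ keeps those of block $j(r)$.

**Lemma 3** *Let $w^*$ be a KKT point, and suppose that $\min\{\|w-w^*\|,1\}\le\kappa\|v\|$ whenever $v\in T_A(w)$. For a run of Algorithm 1, put*

$$c=\max\{1,\|P\|,\rho\|Q\|,1/\rho\},\qquad E_k=\|(\rho Q(x^k-x^*),\lambda^k-\lambda^*)\|,$$

*and $\kappa_1=\kappa c(c+E_0)$. Then, for $k\ge1$,*

$$\min\{\|w^{k+1}-w^*\|,1\}\le3\sqrt m\,\kappa cE_0\Big(1+\frac2{m(\kappa_1^2+2)}\Big)^{-(k-1)/2}. \tag{4.11}$$

*Proof* Let $y^k=\rho Qx^k$. The optimality conditions of the subproblems read

$$0\in\partial F(x^{k+1})+P^T(\lambda^{k+1}-y^{k+1}+y^k)+Q^T\lambda^{k+1}. \tag{4.12}$$

Put $u^k=\lambda^k-y^k$ and $s^k=\lambda^k+y^k$.

Compare one step of two runs. Let plain letters denote their differences before the step, and let a superscript $+$ denote the differences after it. The multiplier update gives $\rho Px^+=\lambda^+-\lambda-y^+$. Monotonicity of $\partial F_l$ and (4.12) therefore give, for each block $l$,

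$$\sum_{i(r)=l}(\lambda^+-\lambda-y^+)_r(\lambda^+-y^++y)_r+\sum_{j(r)=l}y_r^+\lambda_r^+\le0 .$$

After multiplication by 4, this becomes

$$\sum_{i(r)=l}\big[2(u_r^+)^2-u_r^2-s_r^2+2(u_r^+-u_r)^2\big]+\sum_{j(r)=l}\big[(s_r^+)^2-(u_r^+)^2\big]\le0. \tag{4.13}$$

For $k\ge1$, write

$$a^k=u^k-u^{k-1},\qquad g^k=s^k-s^{k-1},\qquad d_k=\|(y^k-y^{k-1},\lambda^k-\lambda^{k-1})\|.$$

Then $\|a^k\|^2+\|g^k\|^2=2d_k^2$.

First compare the run with the constant run $w^*$, and sum (4.13) over $l$. We obtain

$$E_{k+1}^2+\|a^{k+1}\|^2\le E_k^2, \tag{4.14}$$

which is essentially the energy estimate of [19].

Next compare the run with its shift by one step. Multiply (4.13) by $l$, discard the terms $2(u_r^+-u_r)^2$, and sum. With $\Phi_k=\sum_ri(r)\big((a_r^k)^2+(g_r^k)^2\big)$, the result is

$$\Phi_{k+1}-\Phi_k+\sum_r\big(j(r)-i(r)\big)\big((g_r^{k+1})^2-(a_r^{k+1})^2\big)\le0 .$$

Since $1\le j(r)-i(r)\le m-1$, adding $m$ times (4.14) gives

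$$V_{k+1}+2d_{k+1}^2\le V_k\quad(k\ge1),\qquad V_k:=\Phi_k+mE_k^2. \tag{4.15}$$

By (4.12), the set $T_A(w^k)$ contains $\big(P^T(y^k-y^{k-1}),(\lambda^{k-1}-\lambda^k)/\rho\big)$. Hence

$$\min\{\|w^k-w^*\|,1\}\le\kappa cd_k. \tag{4.16}$$

We also have $E_k\le c\|w^k-w^*\|$ and $E_k\le E_0$, so $E_k\le\kappa_1d_k$. Since $\Phi_k\le2md_k^2$, it follows that $V_k\le m(\kappa_1^2+2)d_k^2$. Thus (4.15) implies

$$\Big(1+\frac2{m(\kappa_1^2+2)}\Big)V_{k+1}\le V_k .$$

Finally, $d_1\le2E_0$ gives $V_1\le9mE_0^2$, and (4.15) gives $d_{k+1}^2\le V_k$. Substituting in (4.16) proves (4.11). □

**Lemma 4** *Regard $\mathcal E$ as the edges of a graph on the $N$ coordinates. Suppose that $\|w^*\|_\infty\le R$ and that $|w_a^*|\ge1/R$ on a connected dominating set $D$. For every $w$ there is a scalar $s$ such that*

$$\|w-sw^*\|_\infty\le2NR^3\beta,\qquad\beta=\max_{e\in\mathcal E}|[w^*,w]_e|.$$

*Proof* The ratios $w_a/w_a^*$ at adjacent vertices of $D$ differ by at most $R^2\beta$. Let $s$ be one of these ratios. By connectedness, all of them are within $NR^2\beta$ of $s$, which proves the bound on $D$. Any other vertex $j$ has a neighbor $a\in D$, and $|w_j-w_j^*w_a/w_a^*|\le R\beta$. Hence $|w_j-sw_j^*|\le R\beta+NR^3\beta$. □

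### 4.4 Proof of Theorem 2.2

Write $T_A$ in the form (2.2), with all fixed data included in $T$. It suffices to verify (2.3) with a deterministic number $R'=(NR)^C$ in place of $R$. Indeed, Theorem 2.1 then gives (2.4) with $\kappa\le(NR\phi/\delta)^C$. Taking $v=0$ proves uniqueness. Since $m$, $c$ and $E_0$ are at most $(NR)^C$, Lemma 3 gives (2.5).

Let $v\in T_A(w)$, and let $\beta=\max_e|[w^*,w]_e|$.

In case (a), Lemma 4 provides $s$ with $\|w-sw^*\|_\infty\le2NR^3\beta$. Since $Ax^*=b$,

$$(1-s)b=(b-Ax)+A(x-sx^*).$$

The vector $b-Ax$ is part of $v$, and $\|b\|_\infty\ge1/R$. Therefore

$$|1-s|\le R\big(\|v\|_\infty+2N^2R^4\beta\big).$$

Combining this with $\|w-w^*\|_\infty\le2NR^3\beta+R|1-s|$ proves (2.3).

In case (b), adjoin a coordinate $w_0$ on which the operator is the normal cone of $\{1\}$. This forces $w_0=1$ and leaves $v_0$ arbitrary, so an error bound for the extended operator implies one for $T_A$. The entry $b_r$ now appears as $b_rS_{(n+r,0)}$, and we include these pairs in $\mathcal E$. We have

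$$[w^*,w]_{(n+r,0)}=\lambda_r^*-\lambda_r,\qquad [w^*,w]_{(j,n+r)}=w_j^*(\lambda_r-\lambda_r^*)-\lambda_r^*(w_j-w_j^*).$$

The first identity gives $\|\lambda-\lambda^*\|_\infty\le\beta$. The second, together with regularity, gives $\|x-x^*\|_\infty\le R(1+R)\beta$. This proves (2.3). □

### 4.5 Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1* The constraints of (3.1) are pair-wise in every order. As in Sect. 4.4, it suffices to verify (2.3) with $R'=(NR)^C$. The random pairs join every coordinate of $x$ to every coordinate of $\lambda_2$.

Let $v$ belong to the KKT operator at $w$, where $\|w-w^*\|_\infty\le1/(2NR^2)$. Its components satisfy

$$v_x=W^T\lambda_1+A^T\lambda_2,\qquad\lambda_1+v_y\in\partial f(y),\qquad v_{\lambda_1}=y-Wx,\qquad v_{\lambda_2}=b+z-Ax. \tag{4.17}$$

Put $\gamma=\max_e|[w^*,w]_e|+\|v\|_\infty$. We write $O(\gamma)$ for a quantity of norm at most $(NR)^C\gamma$.

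Being closed, convex and positively homogeneous, $f$ is the support function of a closed convex set. The set $\partial f(y)$ consists of the maximizers of $\langle\cdot,y\rangle$ over it. In particular,

$$f(y^*)=\langle\lambda_1^*,y^*\rangle=-\langle\lambda_2^*,Ax^*\rangle .$$

Since $|f(y^*)|\ge1/R$, both $x^*$ and $\lambda_2^*$ have a coordinate of modulus at least $1/(N^2R^3)$. These two coordinates form a connected dominating set of the complete bipartite graph. Lemma 4, applied to $(x,\lambda_2)$, gives a scalar $s$ with

$$(x,\lambda_2)=s(x^*,\lambda_2^*)+O(\gamma).$$

The first relation in (4.17) and the bound on the singular values of $W$ then give $\lambda_1=s\lambda_1^*+O(\gamma)$.

It remains to bound $s-1$. Let $g=\lambda_1+v_y\in\partial f(y)$. The maximizing property of $g$ and $\lambda_1^*$ yields

$$\langle g-\lambda_1^*,y^*\rangle\le0\le\langle g-\lambda_1^*,y\rangle .$$

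Here $g-\lambda_1^*=(s-1)\lambda_1^*+O(\gamma)$. Moreover, $|\langle\lambda_1^*,y-y^*\rangle|\le1/(2R)$, so $\langle\lambda_1^*,y\rangle=\alpha f(y^*)$ with $\alpha\ge1/2$. The two inequalities thus bound $(s-1)f(y^*)$ from above and from below, and $s-1=O(\gamma)$.

Consequently $x$, $\lambda_1$ and $\lambda_2$ are within $O(\gamma)$ of their values at $w^*$. The last two relations in (4.17) give the same bound for $y$ and $z$. This proves (2.3). □

*Proof of Corollary 3.2* By Markov's inequality for the squared Frobenius norm, $\|A\|\le nR\sqrt{3/\delta}$ with probability at least $1-\delta/3$.

Fix all rows of $A$ except one. As $p\le n$, some unit vector is orthogonal to the fixed rows, and it has a coordinate of modulus at least $n^{-1/2}$. Its inner product with the remaining row therefore has density at most $\phi\sqrt n$. Hence, with probability at least $1-\delta/3$, every row has distance at least $\delta/(6\phi n^{3/2})$ from the span of the others. On this event the smallest singular value of $A$ is at least $\delta/(6\phi n^2)$.

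Assume that both events occur. Then $A$ is onto, so (3.2) is feasible, and it has a solution by coercivity. Since $f$ is finite and $A$ is onto, the subdifferential sum and chain rules provide a KKT point. With $A^\dagger$ denoting the pseudoinverse, this point satisfies

$$f(Wx^*)\le f(WA^\dagger b),\qquad\|z^*\|\le R,\qquad\|\lambda_1^*\|\le R,\qquad A^T\lambda_2^*=-W^T\lambda_1^* .$$

Also $\|Ax^*\|\ge\|b\|-\nu\ge1/R$, so $f(y^*)\ge1/(R^3\|A\|)$.

The hypotheses of Theorem 3.1 therefore hold with the deterministic number $(nR\phi/\delta)^C$ in place of $R$. Applying that theorem with failure probability $\delta/3$ completes the proof. □
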